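\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\Xgoal}{\X_{\mathrm{goal}}}
\newcommand{\xinit}{x_{\mathrm{init}}}
\newcommand{\yrand}{y_{\mathrm{rand}}}
\newcommand{\urand}{u_{\mathrm{rand}}}
\newcommand{\trand}{t_{\mathrm{rand}}}
\newcommand{\ynear}{y_{\mathrm{near}}}
\newcommand{\ynew}{y_{\mathrm{new}}}
\newcommand{\cmax}{c_{\max}}
\newcommand{\Tprop}{T_{\mathrm{prop}}}

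\title{A Short Analysis of Single-Tree AO-RRT\\ for Lipschitz Systems in the State-Cost Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Kleinbort, Granados, Solovey, Bonalli, Bekris and Halperin for the kinodynamic planner AO-RRT. Suppose that the dynamics and the running cost are Lipschitz, that control sampling has full support, and that the planner's cost bound admits a robust solution, meaning one with piecewise-constant control and positive clearance. Then the probability of exceeding the cost of a given robust solution by a fixed margin decays exponentially in the number of iterations. Earlier proofs follow the random tree through a chain of balls and bound its conditional probability of advancing. We show instead that AO-RRT succeeds on every sample sequence that visits finitely many fixed sets in order, whatever the other samples are. A union bound then gives the theorem.
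\end{abstract}

\section{Introduction}

In \emph{kinodynamic motion planning}, a robot has to reach a goal without collisions while obeying a differential equation
\begin{equation}\label{eq:dyn}
\dot x=f(x,u),\qquad x\in\X\subset\R^d,\quad u\in\U\subset\R^D.
\end{equation}
A control $\Upsilon:[0,T]\to\U$ solves the problem if the trajectory $\pi$ that it generates from $\xinit$ remains in the free space $\F\subset\X$ and ends in the goal region $\Xgoal$. Solutions are compared by
\begin{equation}\label{eq:cost}
\cost(\pi)=\int_0^T g(\pi(t),\Upsilon(t))\,dt,
\end{equation}
where $g\ge0$ is the running cost.

The planners with which Karaman and Frazzoli~\cite{KF} established asymptotic optimality need to connect pairs of states exactly. This is hard for a general system~\eqref{eq:dyn}, which motivates planners that only integrate controls forward, such as kinodynamic RRT~\cite{LK} and SST~\cite{LLB}. Hauser and Zhou~\cite{HZ} introduced AO-RRT, which runs RRT with the accumulated cost as an extra coordinate. The main theorem of Kleinbort et al.~\cite{source} states that the single-tree version comes within a factor $1+\varepsilon$ of the cost of a robust solution, except with exponentially small probability.

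The proof in~\cite{source} covers a reference trajectory by balls of a common radius $r$ and imports two lemmas from an analysis of RRT~\cite{PC}. One of them asserts that a propagation can shrink an error of $r$ to $2r/5$. This fails, for example, when a coordinate of $f$ vanishes identically. The authors of~\cite{PC} later corrected their analysis by using balls of increasing radii~\cite{erratum}. Zhong, Golestaneh and Chamzas~\cite{ZGC} recently wrote out the increasing-radius argument for a version of AO-RRT that also allows a terminal cost.

The argument of~\cite{erratum,ZGC} is the simplest that we know of. As presented in~\cite{ZGC}, and leaving the terminal cost aside, it has five parts:
\begin{enumerate}
\item a schedule of inner and outer balls, built backward from the goal;
\item a lemma on the probability of selecting a vertex in an outer ball, given that the inner ball is occupied;
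\item a lemma on the probability of propagating from such a vertex into the next inner ball;
\item a stochastic comparison of these tree-dependent trials with a binomial variable;
\item a binomial tail bound.
\end{enumerate}
The plan of advancing the tree through a chain of regions goes back to the attraction sequences of LaValle and Kuffner~\cite{LK}.

\subsection{Contribution}

We prove the theorem of~\cite{source} by one deterministic induction and a union bound. Cut the reference trajectory into $m$ pieces of constant control. If AO-RRT were handed the starting point, control and duration of each piece as samples, in order, it would reach the goal at exactly the reference cost. Other samples in between would do no harm. We show that perturbing these $m$ samples by $\eta$ costs only $O(\eta)$.

Success is thus guaranteed by an event that does not mention the tree: the samples visit $m$ fixed sets in order. A single tolerance $\eta$ replaces the nested balls. The selection and propagation probabilities, the conditioning, the stochastic comparison and the binomial tail all disappear.

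We assume Lipschitz continuity of $f$ and $g$, as in~\cite{source}. We also spell out three conditions that are used there without appearing in the theorem. Control sampling must have full support, the cost bound must admit a robust solution, and the $(1+\varepsilon)$ form needs a reference of positive cost. The statement is false if any of them is omitted (Section~\ref{sec:practical}).

The individual tools are not new. The triangle inequality for nearest neighbors and the perturbation estimate for trajectories appear in~\cite{PC}, which builds on~\cite{LLB}. Letting the error grow along the trajectory is the idea of~\cite{erratum}. Our error recursion is the usual one for one-step integrators~\cite{HNW}, and a union bound over fixed sets is how Kavraki, Kolountzakis and Latombe analyzed probabilistic roadmaps~\cite{KKL}. Our contribution is the deterministic reduction, Lemma~\ref{lem:main}, which makes that roadmap argument applicable to AO-RRT.

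Section~\ref{sec:alg} recalls the algorithm, and Section~\ref{sec:theory} states and proves the theorem. Section~\ref{sec:practical} considers the inputs and two variants of the planner, and Section~\ref{sec:discussion} concludes.

\section{The single-tree AO-RRT algorithm}\label{sec:alg}

Let $\X$ be compact and $\F$ open. AO-RRT grows a tree in the state-cost space $\Y=\X\times[0,\infty)$. A vertex $y=(x,c)$ records a state $x$ and the cost $c$ of the tree path leading to it. Given parameters $\cmax,\Tprop>0$, each iteration of Algorithm~\ref{alg:main} draws an independent uniform \emph{sample} from
\[
\Omega=(\X\times[0,\cmax])\times\U\times[0,\Tprop].
\]
Distances are Euclidean, and ties may be broken in any way. We write $\pi_k$ for the output after $k$ iterations, with $\cost(\pi_k)=\infty$ if no solution has been found.

\begin{algorithm}[h]
\caption{AO-RRT~\cite{HZ,source}}\label{alg:main}
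\begin{algorithmic}[1]
\State start with the single vertex $(\xinit,0)$
\For{$j=1,\dots,k$}
\State draw $(\yrand,\urand,\trand)$ from $\Omega$
\State let $\ynear$ be a vertex nearest to $\yrand$
\State integrate $\dot x=f(x,\urand)$, $\dot c=g(x,\urand)$ from $\ynear$ for time $\trand$, reaching $\ynew$
\If{the state stayed in $\F$}
\State add $\ynew$ as a child of $\ynear$
\EndIf
\EndFor
\State \Return a cheapest tree path ending in $\Xgoal$
\end{algorithmic}
\end{algorithm}

\section{Theoretical properties of AO-RRT}\label{sec:theory}

After stating the theorem, we record a standard estimate in Section~\ref{sec:aug} and give the proof in Section~\ref{sec:proof}. Section~\ref{sec:det} draws a consequence for deterministic samples.

\begin{assumption}[Lipschitz continuity]\label{as:lip}
Each of $f$ and $g$ is Lipschitz in $x$, uniformly in $u$, and Lipschitz in $u$, uniformly in $x$.
\end{assumption}

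\begin{definition}
A control is \emph{piecewise constant} if it consists of finitely many constant pieces of a common positive duration. A solution $\pi:[0,T]\to\F$ is \emph{robust} if its control is piecewise constant and it has a \emph{clearance} $\delta>0$. This means that the open ball of radius $\delta$ about each $\pi(t)$ lies in $\F$, and that the one about $\pi(T)$ lies in $\Xgoal$.
\end{definition}

\begin{assumption}[Admissible inputs]\label{as:in}
(a) The set $\U$ has finite volume, and every ball centered in $\U$ meets it in positive volume. (b) Some robust solution has cost at most $\cmax$.
\end{assumption}

Part (a) holds when $\U$ is a box, a ball, or the closure of any bounded open set. Part (b) expresses the role that~\cite{source} assigns to $\cmax$, as an upper bound on the solution cost.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:lip} and~\ref{as:in}, for every robust solution $\pi$ and every $\gamma>0$ there are $a,b>0$ such that, for all $k\ge1$,
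\[
\Pr[\cost(\pi_k)>\cost(\pi)+\gamma]\le ae^{-bk}.
\]
In particular, if $\cost(\pi)>0$ and $\varepsilon>0$, the choice $\gamma=\varepsilon\cost(\pi)$ gives
\[
\Pr[\cost(\pi_k)>(1+\varepsilon)\cost(\pi)]\le ae^{-bk}.
\]
\end{theorem}

The second inequality is Theorem~1 of~\cite{source}.

\subsection{Properties of the augmented system}\label{sec:aug}

For $y=(x,c)\in\X\times\R$ put $F(y,u)=(f(x,u),g(x,u))$. If $K$ is the sum of the four Lipschitz constants in Assumption~\ref{as:lip}, then
\begin{equation}\label{eq:lip}
\|F(y,u)-F(y',u')\|\le K(\|y-y'\|+\|u-u'\|).
\end{equation}

Fix a robust solution $\pi$ with control $\Upsilon$, duration $T$ and clearance $\delta$. Its lift
\[
z(t)=\Big(\pi(t),\int_0^t g(\pi(s),\Upsilon(s))\,ds\Big)
\]
solves $\dot z=F(z,\Upsilon)$. Since $\X$ is compact and $\Upsilon$ takes finitely many values, the speed of $z$ is at most some constant $M$. By subdividing the pieces of $\Upsilon$, write $T=m\tau$, where $0<\tau\le\Tprop$ and $\Upsilon=u_i$ on $(i\tau,(i+1)\tau)$ for $0\le i<m$. Put $y_i=z(i\tau)$, so that $y_0$ is the root and $y_m=(\pi(T),\cost(\pi))$.

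We use two textbook facts~\cite[Ch.~2]{Teschl}. A Lipschitz vector field on an open set has a unique maximal solution from each point, which can end in finite time only by leaving every compact subset. Gr\"onwall's inequality says that a continuous function with $w(t)\le w(0)+K\int_0^tw$ satisfies $w(t)\le w(0)e^{Kt}$.

\begin{claim}\label{cl:gron}
Let $0\le i<m$, $y\in\Y$ and $u\in\U$ satisfy
\[
r:=e^{K\tau}(\|y-y_i\|+\|u-u_i\|)<\delta.
\]
Then the solution of $\dot\xi=F(\xi,u)$, $\xi(0)=y$, exists on $[0,\tau]$, is collision free, and satisfies $\|\xi(t)-z(i\tau+t)\|\le r$ there.
\end{claim}

\begin{proof}
Take the maximal solution in $\F\times\R$. As long as it exists and $t\le\tau$, the function $w(t)=\|\xi(t)-z(i\tau+t)\|+\|u-u_i\|$ satisfies $w(t)\le w(0)+K\int_0^tw$ by~\eqref{eq:lip}. Hence $w(t)\le r$. Since $r<\delta$, this keeps $\xi$ in a compact subset of $\F\times\R$, so $\xi$ exists on all of $[0,\tau]$.
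\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The ideal sample for piece $i$ is $(y_i,u_i,\tau)$. Given a tolerance $\eta>0$, let $A_i$ be the set of samples $(y,u,t)\in\Omega$ with
\[
\|y-y_i\|<\eta,\qquad\|u-u_i\|<\eta,\qquad\tau-\eta<t<\tau.
\]
We first show, for an arbitrary sample sequence, that visiting these sets in order is enough.

\begin{lemma}\label{lem:main}
Let $C=m(M+3)e^{KT}$ and suppose that $C\eta<\delta$. If there are iterations $j_0<\dots<j_{m-1}\le k$ such that the sample of iteration $j_i$ lies in $A_i$ for each $i$, then $\cost(\pi_k)\le\cost(\pi)+C\eta$.
\end{lemma}

\begin{proof}
Put $r_i=i(M+3)e^{Ki\tau}\eta$. For $i<m$ we have
\begin{equation}\label{eq:rec}
e^{K\tau}(r_i+3\eta)+M\eta\le r_{i+1}\le C\eta<\delta.
\end{equation}
We show by induction that, once iterations $j_0,\dots,j_{i-1}$ are over, some vertex $v$ is within $r_i$ of $y_i$. For $i=0$ take the root.

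Given such a $v$ with $i<m$, consider iteration $j_i$. Since $v$ is still in the tree,
\begin{align*}
\|\ynear-y_i\|&\le\|\ynear-\yrand\|+\eta\\
&\le\|v-\yrand\|+\eta\le r_i+2\eta.
\end{align*}
By~\eqref{eq:rec}, Claim~\ref{cl:gron} applies to $\ynear$ and $\urand$. So $\ynew$ is added to the tree, and it lies within $e^{K\tau}(r_i+3\eta)$ of $z(i\tau+\trand)$. That point is within $M\eta$ of $y_{i+1}$. By~\eqref{eq:rec} again, $\ynew$ is within $r_{i+1}$ of $y_{i+1}$, which completes the induction.

The last of these vertices is within $C\eta<\delta$ of $y_m=(\pi(T),\cost(\pi))$. Its state therefore lies in $\Xgoal$, and its cost is at most $\cost(\pi)+C\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\cost(\pi)\le\cmax$. Otherwise, replace $\pi$ by the cheaper solution of Assumption~\ref{as:in}(b), which only strengthens the conclusion.

Choose $\eta>0$ with $C\eta<\min(\delta,\gamma)$. A sample falls in each $A_i$ with positive probability: $\X$ contains a ball about $\pi(i\tau)$, the cost coordinate of $y_i$ lies in $[0,\cmax]$, Assumption~\ref{as:in}(a) applies at $u_i$, and $0<\tau\le\Tprop$. Let $p>0$ be the least of these $m$ probabilities.

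Among the $k$ iterations, mark $m$ consecutive blocks of length $\lfloor k/m\rfloor$, numbered $0,\dots,m-1$. By Lemma~\ref{lem:main}, we can have $\cost(\pi_k)>\cost(\pi)+\gamma$ only if, for some $i$, block $i$ has no sample in $A_i$. The samples are independent, so this has probability at most
\[
m(1-p)^{\lfloor k/m\rfloor}\le 3m\,e^{-pk/m}.\qedhere
\]
\end{proof}

\begin{remark}
The theorem does not prescribe $b$, but the factor $m$ that the blocks lose in the exponent is easily recovered. Wait for a sample in $A_0$, then for one in $A_1$, and so on. The waiting times $W_i$ are independent and geometric, with parameters at least $p$. Since $e^p(1-p)<1$, the number $a=\prod_i\mathbb{E}\,e^{pW_i}$ is finite, and Markov's inequality gives $\Pr[\sum_iW_i>k]\le ae^{-pk}$. So one may take $b=p$.
\end{remark}

\subsection{Beyond random sampling}\label{sec:det}

Since Lemma~\ref{lem:main} involves no probability, it also covers deterministic samples. For deterministic guarantees for other planners, see~\cite{JIP,DH}.

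\begin{corollary}
Under Assumptions~\ref{as:lip} and~\ref{as:in}(b), run AO-RRT on any sample sequence that is dense in $\Omega$. Then $\lim_{k\to\infty}\cost(\pi_k)\le\cost(\pi)$ for every robust solution $\pi$.
\end{corollary}

\begin{proof}
The limit exists because $\cost(\pi_k)$ is nonincreasing. As before, assume $\cost(\pi)\le\cmax$. Each $A_i$ is then a nonempty relatively open subset of $\Omega$. Since $\Omega$ has no isolated points, a dense sequence visits each $A_i$ infinitely often, and hence visits $A_0,\dots,A_{m-1}$ in order. Apply Lemma~\ref{lem:main} and let $\eta\to0$.
\end{proof}

\section{Practical aspects of AO-RRT}\label{sec:practical}

We first show that the three conditions we made explicit cannot be omitted. Take $\X=[-4,4]^2$, let $\F$ be its interior, and set $\xinit=0$, $\Xgoal=\{x\in\F:x_1>2\}$, $f(x,u)=u$ and $\Tprop=1$. Unless stated otherwise, $\U=[-1,1]^2$. Applying the control $(1,0)$ for three time units gives a robust solution $\pi$. Assumption~\ref{as:lip} holds in all three examples.

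\medskip
\noindent\textbf{Control sampling.} Let $\U=[-1,0]^2\cup\{(1,0)\}$, $g\equiv1$ and $\cmax=3$, so that Assumption~\ref{as:in}(a) fails. Almost surely no sampled control increases $x_1$, and the goal is never reached.

\medskip
\noindent\textbf{Cost bound.} Let $g\equiv10$ and $\cmax=1$, so that Assumption~\ref{as:in}(b) fails. Every $\yrand$ is within $\sqrt{33}<6$ of the root. A selected vertex therefore has cost below $7$, that is, elapsed time below $0.7$. So every vertex has $x_1<1.7$, and the goal is never reached.

\medskip
\noindent\textbf{Zero cost.} Let $g(x,u)=\|u-(1,0)\|$ and $\cmax=1$. Then $\cost(\pi)=0$, but almost surely every solution in the tree has positive cost. The $(1+\varepsilon)$ bound fails, although the additive bound still holds.

\medskip
\noindent\textbf{Hybrid planning and pruning.} Under the same assumptions, and with $\cmax$ fixed, the proof also covers two variants discussed in~\cite{source}. Between the iterations $j_i$, Lemma~\ref{lem:main} only needs the vertex $v$ to survive. Another planner may therefore add valid vertices, labeled with their costs, at any time; $k$ then counts the iterations of AO-RRT alone. One may also delete vertices that cost more than the best solution found so far. Indeed, each $v$ costs at most $\cost(\pi)+C\eta$, so it can be deleted only when the conclusion of the lemma already holds.

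\section{Discussion}\label{sec:discussion}

The proof needs no information about which vertex the planner selects. A query within $\eta$ of a target returns a vertex at most $2\eta$ farther from the target than the best available one, whatever the shape of the tree. This is what allows the dynamics and the probability to be treated separately.

Like the theorem of~\cite{source}, our result concerns a fixed $\cmax$. If $\cmax$ is updated during the run, Lemma~\ref{lem:main} still applies, but the samples are no longer independent and the final count has to be redone. The proof also credits only progress along one reference trajectory, so we do not expect its constants to be sharp. It would be interesting to determine the true dependence of $b$ on $\gamma$.

\end{document}
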